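# The conditioning of multidimensional nonuniform discrete Fourier transforms at the Nyquist rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condition number $\kappa$ of a nonuniform discrete Fourier transform matrix is described geometrically, in any fixed dimension $d\ge2$, for a full cube of $N=n^d$ frequencies and $N$ arbitrary nodes. Let $R$ be the largest displacement, in grid spacings, needed to match the nodes with the uniform grid. Let $\rho$ be the distance from the nodes to the nearest singular complex configuration, capped at $1/2$. It is shown that $\log(n\kappa)$ and $R+\log(n/\rho)$ are each bounded by a polynomial in the other. As a consequence, $N$ independent uniform nodes, with no oversampling, give $\kappa\le\exp((\log n)^{O(1)})$ with high probability. In one dimension the same model is exponentially ill-conditioned on the scale $\sqrt n$. The result also gives a smoothed analysis of square systems. For consistent systems on random nodes, it gives a direct solver whose cost in exact arithmetic is nearly linear even if the relative oversampling tends to zero like a negative power of $\log n$.

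## 1. Introduction

The $d$-dimensional nonuniform discrete Fourier transform (NUDFT) of type II evaluates a trigonometric polynomial with $N=n^d$ coefficients at scattered nodes:
$$b_j=\sum_{k\in\{0,\dots,n-1\}^d}c_k\,e^{2\pi i k\cdot X_j/n},\qquad 1\le j\le m.$$
Inverting it means solving a multivariate Vandermonde system $Vc=b$. The condition number $\kappa=\sigma_{\max}(V)/\sigma_{\min}(V)$ governs the speed of iterative solvers. It also sets the precision and compression tolerance that a direct solver needs in order to recover $c$.

> **Conditioning problem.** Determine the size of $\kappa$ from the geometry of the nodes.

Wilber, Epperly and Barnett [21] build a superfast solver for $d=1$. They discuss how gaps, clusters and random sampling affect $\kappa$, and they single out $d=2,3$ as the harder cases that matter most in applications. Univariate intuition does not carry over to these cases. For even $n$, the nodes $2\mathbb Z\times\frac12\mathbb Z$ modulo $n$ have the correct density and neither large gaps nor clusters. Yet $V$ is singular, because $1-e^{\pi i x_1}$ vanishes at all of them.

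We show that, on a quasipolynomial scale, ill-conditioning has only two causes. Either the nodes are far from equidistributed, or they are extremely close to an exactly singular configuration.

### 1.1. Problem formulation

Fix $d\ge2$, let $n\ge2$, and take $m=N$ unless stated otherwise. The nodes lie on $\mathbb T=(\mathbb R/n\mathbb Z)^d$, so the uniform grid $\mathbb Z_n^d$ has unit spacing. Distances are measured in the maximum norm. Let $\mathcal P$ be the space of trigonometric polynomials on $\mathbb T$ with frequencies $\xi\in[0,1)^d\cap n^{-1}\mathbb Z^d$.

- The *matching distance* $R(X)$ is the least value of $\max_j|X_j-j|$ over all labelings of the nodes by $j\in\mathbb Z_n^d$.
- The *distance to singularity* $\rho(X)$ is the smaller of $1/2$ and the least value of $\max_j|X_j'-X_j|$ over all $X'\in(\mathbb C^d)^N$ with $\det V(X')=0$.

We combine them into
$$\Delta=R+\log(n/\rho).$$
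The letters $C,c$ denote positive constants depending only on $d$. We write $a\lesssim b$ for $a\le C\Delta^Cb$.

### 1.2. A condition number theorem

**Theorem 1.1.** *For every set of $N$ nodes with $V$ invertible,*
$$\log(n\kappa)\le C\Delta^C\qquad\text{and}\qquad \Delta\le C\big(\log(n\kappa)\big)^C.$$

The first inequality is the main result. The determinant has degree of order $nN$ in the variables $e^{2\pi iX_{j,k}/n}$, so it is not apparent that a small singular value should force a nearby zero. The theorem extends to overdetermined systems as follows.

**Corollary 1.2.** *Let $m\ge N$ and let $V$ have full column rank. Let $\Delta_*$ be the least value of $\Delta$ over all nonsingular subsets of $N$ nodes. Then each of $\log(m\kappa)$ and $\Delta_*+\log m$ is at most $C$ times the $C$th power of the other.*

Both parameters are easy to control for random nodes.

**Theorem 1.3.** *Each of the following holds with probability at least $1-Cn^{-2}$.*

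1. *If the $N$ nodes are independent and uniform on $\mathbb T$, then $\log\kappa\le C(\log n)^C$.*
2. *Let $X^0$ be any set of $N$ nodes, singular or not, and let $0<\sigma\le1$. If each node is independently displaced by a uniform vector in $[-\sigma/2,\sigma/2]^d$, then $\log\kappa\le C\big(R(X^0)+\log(n/\sigma)\big)^C$.*

Thus recovering $N$ coefficients from exactly $N$ random samples loses only polylogarithmically many digits. Some growth is unavoidable. With probability at least $1/2$, two uniform nodes lie within $C/n$ of each other, which forces $\kappa\ge cn$. We do not prove a polynomial upper bound, and we have not optimized the exponents.

### 1.3. From Vandermonde matrices to a nonlocal equation

The proof has three ingredients.

- **Weights.** The distance to singularity supplies weights $e^{u_j}$ for which the weighted samples control every $f\in\mathcal P$ near the nodes. It remains to bound the oscillation of $u$.
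- **A density law.** For a smooth weight $e^\varphi$, the space $e^\varphi\mathcal P$ has about $1+\mathcal L\varphi$ degrees of freedom per unit volume. Here $\mathcal L=\sum_k\mathcal L_k$, and $\mathcal L_k$ has Fourier symbol $2|\xi_k|$. The nodes have density one, so $\mathcal Lu$ should be small.
- **Low rank structure.** The errors in the density law come from frequencies near the edges of the cube. Rank bounds show that their total effect in a box is proportional to its surface area. This is the accuracy needed in the absence of oversampling.

### 1.4. Related work

For $d=1$, conditioning can be studied through explicit product formulas; see [18] for recent exponential rates. Square systems on slightly perturbed grids are treated in [22]. Tucci and Whiting [19] showed that the smallest singular value for $n$ uniform nodes is exponentially small on the scale $\sqrt n$.

For $d\ge2$, the standard guarantees for independent nodes use about $N\log N$ samples [1, 3]. Dolbeault and Chkifa [5] obtain polynomial stability with $N$ samples, but their nodes are selected by a greedy algorithm. We know of no earlier subexponential bound for $N$ independent nodes. Multidimensional direct solvers include the sparse approach of Kircheis and Potts [8] and the hierarchical solver of Li and Liu [13].

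Several of our tools have well-known antecedents. The relation between conditioning and distance to ill-posedness is developed by Demmel [4]. The scaling in Lemma 2.1 is in the spirit of Rump's work on complex Perron roots [16]. The counting arguments descend from Landau [10] and from the use of his method for Fekete points in [12]. The level set argument is related to Berndtsson's comparison principle [2]. The operator $\mathcal L$ is the one behind the second term of multidimensional Szegő asymptotics [20]. The passage from perimeter estimates to a matching follows an idea of Laczkovich [9].

### 1.5. Organization

Section 2 constructs the weights. Section 3 describes the projector onto $e^\varphi\mathcal P$, and Section 4 establishes its low rank properties. Theorem 1.1 and Corollary 1.2 are proved in Section 5. Section 6 treats random nodes and direct inversion, and Section 7 lists open questions.

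## 2. Weights for a nonsingular node set

Assume that $V$ is invertible, and label the nodes so that $|X_j-j|\le R$. Let $f_j\in\mathcal P$ be the Lagrange polynomials, so $f_j(X_i)=\delta_{ij}$. Let $B_i$ be the real cube of radius $\rho_0=c\rho/n$ about $X_i$.

**Lemma 2.1.** *There are real numbers $u_j$ such that, for all $f\in\mathcal P$ and all $i$,*
$$e^{u_i}\max_{B_i}|f|\le4N^{3/2}\max_je^{u_j}|f(X_j)|.$$

*Proof.* A nonzero $f\in\mathcal P$ has no zero in the open polydisc of radius $\rho$ about some node $X_i$. Otherwise we could choose one zero in each polydisc and obtain a singular configuration at distance less than $\rho$. In each variable, $f$ is a polynomial of degree less than $n$ in $e^{2\pi ix_k/n}$. Factoring it gives $|\partial_kf/f|\le Cn/\rho$ on the polydisc of radius $\rho/2$. Hence
$$\max_{B_i}|f|\le2|f(X_i)|\quad\text{for at least one }i.\tag{2.1}$$

The matrix $a_{ij}=\max_{B_i}|f_j|$ has positive entries. Let $y>0$ be its Perron vector and $\lambda$ the eigenvalue. With $u_j=-\log y_j$, the desired inequality holds with the constant $\lambda$.

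To bound $\lambda$, choose for each $i$ an index $j$ and a point $z_i\in B_i$ with $|f_j(z_i)|y_j\ge\lambda y_i/N$. Let $f=\sum_j\zeta_jy_jf_j$, where the $\zeta_j$ are independent and uniform in the unit disc. Conditioning on all but one of them gives
$$\mathbb P\big(|f(z_i)|\le\lambda y_i/(2N^{3/2})\big)\le1/(4N).$$
Some outcome avoids all $N$ of these events. Since $|f(X_i)|\le y_i$, (2.1) gives $\lambda\le4N^{3/2}$. ∎

Set $u=u_j$ on the cell $Q_j=j+[0,1)^d$, and normalize so that $\min u=0$. Put
$$t=\max u,\qquad \omega(s)=\sup_{|x-y|\le s}|u(x)-u(y)|.$$
Then $\omega(n)=t$ and $\omega(s)\le(1+s/s')\,\omega(s')$.

Let $\varphi$ be a smooth real function on $\mathbb T$ with $\|\nabla\varphi\|_\infty\le1/(C_1\Delta)$, where $C_1$ is a large constant. It changes by at most $1$ over a distance $R+2$. Write
$$H=e^\varphi\mathcal P,\qquad v=u-\varphi,\qquad v_j=v(j).$$

**Lemma 2.2.** *For every $r\ge1$ there is $h(r)\lesssim r$, independent of $\varphi$, with the following property. If $g\in H$ and*
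$$\max_je^{v_j}|g(X_j)|\le e^{v_i-h(r)}\|g\|_\infty,$$
*then $|g(x)|\le N^{-3}\|g\|_\infty$ whenever $|x-i|\le r$.*

*Proof.* Let $g=e^\varphi f$ with $\|g\|_\infty=1$. Lemma 2.1 gives $|g|\le CN^{3/2}e^{-h(r)}$ on $B_i$.

For $|y|\le1$, subharmonicity bounds $\log|f(x+iye_k)|$ by $2\pi$ plus the Poisson average of $-\varphi$ along the line through $x$. The periodic Poisson kernel has first moment $O(\log n)$, so this bound is at most $C-\varphi(x)$. Cauchy's estimate gives $\|e^\varphi\partial_kf\|_\infty\le C\|e^\varphi f\|_\infty$. By iteration,
$$e^{\varphi(X_i)}|\partial^\nu f(X_i)|\le C^{|\nu|}.$$

Put $r'=\min(r,n)+R$. Approximate $e^{\varphi(X_i)}f$ by its Taylor polynomial at $X_i$ of total degree less than $M$, where $M$ is a large multiple of $r'+\log n$. The remainder at distance $s\le r'$ is at most $2(Cs)^M/M!$. Chebyshev's growth inequality, applied on lines through $X_i$, yields
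$$|g(x)|\le Ce^{r'}\Big[(2r'/\rho_0)^MN^{3/2}e^{-h(r)}+(Cr')^M/M!\Big],\qquad|x-X_i|\le r'.$$
The choice $h(r)=CM\log(2r'/\rho_0)\lesssim r$ makes this at most $N^{-3}$. ∎

For nonzero $g$, the hypothesis with $r=1$ cannot hold at every $i$. Therefore
$$\|g\|_\infty\le e^{2\|v\|_\infty+h(1)}\max_j|g(X_j)|,\qquad g\in H.\tag{2.2}$$
Taking $\varphi=0$ gives
$$\log(n\kappa)\lesssim1+t,\qquad t\lesssim n.\tag{2.3}$$
The first bound follows from (2.2) and $\|V\|\le N$. For the second, apply Lemma 2.2 with $r=n$ to $g=f_j$, where $u_j=0$ and $u_i=t$. Our goal is now to prove $t\lesssim1$.

## 3. The structure of the weighted projector

We call $\varphi$ *$(\ell,\tau)$-admissible* if it is a real trigonometric polynomial with frequencies in $[-1/\ell,1/\ell]^d$ and
$$\|\nabla\varphi\|_\infty\le\frac\tau\ell,\qquad\ell\le n,\qquad\tau\ge C_1\Delta,\qquad\eta:=\frac{C_0\tau\log n}{\ell}\le\frac1{C_1\Delta}.$$
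The constant $C_0$ is chosen large, and then $C_1$ is chosen larger. In this section $\varphi$ is admissible, with no restriction on $\|\varphi\|_\infty$.

We work in $L^2(\mathbb T)$ with Lebesgue measure. Let $P_k$ project onto the frequencies with $\xi_k\in[0,1)$, and set
$$P=\prod_kP_k,\qquad P_{\hat k}=\prod_{l\ne k}P_l.$$
Let $K$ and $K_k$ be the orthogonal projectors onto $H$ and $e^\varphi\operatorname{ran}P_k$. The operator $K_k$ acts separately on each line in direction $k$.

### 3.1. Banded, face and edge operators

Write $Y\doteq Y'$ if $\|Y-Y'\|\lesssim e^{-\tau}$, and call such a difference *negligible*.

Let $F_k$ project onto the frequencies with $\xi_k$ within $O(\eta)$ of $\{0,1\}$. Let $\chi$ project onto the frequencies within $O(\eta)$ of the $(d-2)$-dimensional faces of $[0,1]^d$. These widths will be enlarged a bounded number of times. We have $\operatorname{rank}\chi\le C\eta^2N$.

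An operator $Y$ with $\|Y\|\lesssim1$ is called

- *banded* if, up to a negligible error, it changes frequencies by $O(\eta)$;
- a *$k$-face operator* if it is banded and $Y\doteq F_kYF_k$;
- an *edge operator* if $Y\doteq\chi Y\chi$.

We write $Y\equiv Y'$ if $Y-Y'$ is an edge operator.

The following rules come from tracking frequency supports. Each class is preserved under multiplication by a banded operator. The commutator of a banded operator with $P_l$ is an $l$-face operator. A product of banded factors is an edge operator if the factors confine every frequency coordinate to within $O(\eta)$ of $[0,1]$, and two coordinates to within $O(\eta)$ of $\{0,1\}$. In particular, if each $Y_k$ is a $k$-face operator, then
$$\prod_k(P_k+Y_k)\equiv P+\sum_kY_kP_{\hat k}\tag{3.1}$$
for any order of the factors.

We also need a standard smooth cutoff.

**Lemma 3.1.** *Let $J$ be an interval of length at most $3$, and let $c(\log n)/n\le\delta\le1$. There is a function $\mu:\mathbb R\to[0,1]$ that equals $1_J$ except within $\delta$ of the endpoints of $J$, and whose periodic convolution kernel satisfies*
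$$|\check\mu(a)|\le C(1+|a|)^{-1}e^{-c\delta|a|/\log n},\qquad|a|\le n/2.$$

*Proof.* Let $I=\lceil\log_2n\rceil$. For each $1\le i\le I$, convolve $1_J$ with $2^i$ copies of the uniform density on $[-2^{-i}\delta/I,\,2^{-i}\delta/I]$. Put $s=\delta|a|/I$. The $i$th group multiplies the inverse Fourier transform at $a$ by a factor of modulus at most $\min(1,2^i/(2\pi s))^{2^i}$. Use the group with $s/2<2^i\le s$ if $s\ge2$, and the first group otherwise. The same group controls the sum over $a+n\mathbb Z$. ∎

### 3.2. One coordinate at a time

Fix $k$. Let $\tilde\varphi$ be the conjugate function of $\varphi$ in $x_k$, so that $\varphi+i\tilde\varphi$ contains only frequencies with $\xi_k\ge0$. Set $U=e^{-i\tilde\varphi}$, and let $\Pi_a$ project onto the frequencies with $\xi_k\ge a$. Both $e^{\varphi+i\tilde\varphi}$ and its reciprocal have only nonnegative frequencies in $x_k$. Hence
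$$e^\varphi\operatorname{ran}\Pi_a=U\operatorname{ran}\Pi_a,\qquad e^\varphi\operatorname{ran}(1-\Pi_a)=\bar U\operatorname{ran}(1-\Pi_a).\tag{3.2}$$

Conjugation has sup norm $O(\log n)$ on polynomials of degree at most $n$. By Bernstein's inequality, $|\operatorname{Im}\tilde\varphi(x+iy)|\le C\tau\log n$ for $|y|\le\ell$. Shifting contours gives
$$|\hat U(\xi)|\le\exp\big(C\tau\log n-2\pi\ell\|\xi\|_1\big).\tag{3.3}$$
For large $C_0$, the sum of these coefficients over $|\xi|>\eta$ is at most $e^{-10\tau}$. In particular, multiplication by $U$ is banded.

**Lemma 3.2.** *We have $K_k\doteq P_k+E_k$, where*
$$E_k=[U,\Pi_0]\bar U-[\bar U,\Pi_1]U$$
*is a $k$-face operator. On each line in direction $k$, it has a smooth kernel with diagonal $\mathcal L_k\varphi$.*

*Proof.* By (3.2), the orthogonal complement of $\operatorname{ran}K_k$ is spanned by $U\operatorname{ran}(1-\Pi_0)$ and $\bar U\operatorname{ran}\Pi_1$. The cosine of the angle between these spaces is negligible by (3.3). Therefore
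$$K_k\doteq U\Pi_0\bar U-\bar U\Pi_1U=P_k+E_k.$$
The face property also follows from (3.3). On a line, $[U,\Pi_0]\bar U$ has kernel
$$\frac{U(x)\bar U(y)-1}{n\,(1-e^{2\pi i(x-y)/n})},$$
whose diagonal is $\partial_k\tilde\varphi/(2\pi)$. The other term contributes the same amount, and $\partial_k\tilde\varphi/\pi=\mathcal L_k\varphi$. ∎

By (3.2) and (3.3), the Fourier coefficients of $g\in H$ outside $[-1/2,3/2]^d$ have absolute sum at most $e^{-\tau}\|g\|_\infty$. Let $\Psi$ be the $d$-fold product of the kernel in Lemma 3.1 with $J=[-1,2]$ and $\delta=1/2$. Since $\|\Psi\|_2\le C$, we obtain
$$\|g-\Psi*g\|_\infty\le e^{-\tau}\|g\|_\infty,\qquad\|g\|_\infty\le C\|g\|_2,\qquad g\in H.\tag{3.4}$$

### 3.3. The full projector

The space $H$ is the intersection of the ranges of the $K_k$. Intersections are unstable under perturbation, so Lemma 3.2 does not yet determine $K$. We need operators that map exactly into $H$.

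Take $\mu$ from Lemma 3.1 with $J=[2\eta,1-2\eta]$ and $\delta=\eta$. Let $\mu_k$ be the Fourier multiplier $\mu(\xi_k)$, and put $M_k=e^\varphi\mu_ke^{-\varphi}$.

**Lemma 3.3.** *The operator $M_k-P_k$ is a $k$-face operator.*

*Proof.* We have
$$M_kg(x)=\int\check\mu(a)\,e^{\varphi(x)-\varphi(x-ae_k)}g(x-ae_k)\,da.$$
The exponential is at most $e^{\tau|a|/\ell}$, which the decay of $\check\mu$ absorbs. Thus $\|M_k\|\le C\log n$. For $|\operatorname{Im}x|\le\ell$, the exponential is at most $e^{\tau|a|/\ell+C\tau}$ in modulus. The contour shift used in (3.3) now shows that $M_k$ is banded.

The range of $M_k$ lies in that of $K_k$. Its output is therefore negligible at frequencies with $\xi_k$ farther than $O(\eta)$ from $[0,1]$. By (3.2), the range of $1-M_k$ lies in the sum of $\bar U\operatorname{ran}(1-\Pi_{3\eta})$ and $U\operatorname{ran}\Pi_{1-3\eta}$. These two spaces are almost orthogonal, so the output of $1-M_k$ is negligible for $5\eta\le\xi_k\le1-5\eta$. Hence $M_k-P_k\doteq F_k(M_k-P_k)$. Bandedness supplies the factor $F_k$ on the right. ∎

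**Proposition 3.4.** *Let $A=P+\sum_kE_kP_{\hat k}$. Then $K\equiv A$. For every measurable $W\subset\mathbb T$,*
$$\Big|\operatorname{tr}(1_WK)-\int_W(1+\mathcal L\varphi)\Big|\lesssim\eta^2|W|+N^{-2}.\tag{3.5}$$

*Proof.* Define
$$G=K_1\cdots K_d,\qquad T=\sum_k\Big(\prod_{l\ne k}M_l\Big)K_k-(d-1)\prod_lM_l.$$
Each term of $T$ maps into $H$, so $KT=T$. Also $KG=K$. Expanding by (3.1), the terms containing $M_l-P_l$ cancel, and we find $T\equiv A\equiv G$. The identity
$$G-K=(1-K)(G-T)$$
then gives $G-K\doteq(G-K)\chi$. The same argument applies to $G^*=K_d\cdots K_1$. Taking adjoints gives $G-K\doteq\chi(G-K)$, so $K\equiv A$.

The kernel of $P_{\hat k}$ in the transverse variables has diagonal $1$. By Lemma 3.2, $A$ therefore has diagonal $1+\mathcal L\varphi$. Moreover,
$$|\operatorname{tr}(1_W\chi(K-A)\chi)|\le\|K-A\|\operatorname{tr}(1_W\chi)\lesssim\eta^2|W|.$$
By (3.3), $E_kP_{\hat k}$ is negligibly close in trace norm to an operator of rank $O(N)$. The remaining error thus contributes $\lesssim Ne^{-\tau}$ to the trace. ∎

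## 4. The low rank properties of the weighted projector

The error in (3.5) is proportional to volume, which is too large on big boxes. We now improve it to surface order. Let $\operatorname{rank}_\epsilon Y$ be the number of singular values of $Y$ that exceed $\epsilon$.

### 4.1. Unweighted commutators

We use a theorem of Karnik, Romberg and Davenport [7]. Compress the indicator of an arc of the circle to $M\ge2$ consecutive frequencies. For $0<\epsilon<1/2$, the resulting matrix has $O(\log M\log(1/\epsilon))$ eigenvalues in $(\epsilon,1-\epsilon)$, uniformly in the arc.

In one variable, let $\Theta$ be the indicator of an interval of length at most $L\le n$. Let $P_J$ project onto a frequency interval of length $\beta\le5$. The nonzero singular values of $[\Theta,P_J]$ are the numbers $\sqrt{\lambda(1-\lambda)}$, each counted twice, where $\lambda$ runs over the eigenvalues of $P_J\Theta P_J$ in $(0,1)$. The trace of $P_J\Theta P_J$ is at most $\beta L+1$. Hence, for $q\ge1$,
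$$\operatorname{rank}_{e^{-q}}[\Theta,P_J]\le Cq\log n,\qquad\operatorname{rank}_{e^{-q}}(\Theta P_J)\le2\beta L+Cq\log n.\tag{4.1}$$

In $d$ variables, let $\Theta=1_Q$ for a box $Q$ with sides at most $L$. Let $J$ be a frequency box with sides $\beta_l\le5$. Expanding the commutator of the tensor products gives
$$\operatorname{rank}_{e^{-q}}[\Theta,P_J]\lesssim q\sum_k\prod_{l\ne k}(\beta_lL+q).\tag{4.2}$$

### 4.2. A trace formula with surface error

**Proposition 4.1.** *Let $\varphi$ be $(\ell,\tau)$-admissible with $\|\varphi\|_\infty\le\tau/10$. Let $Q$ be a box with sides at most $L$, where $\ell\le L\le n$. Put $\Theta=1_Q$ and $r_*=\tau^2L^{d-1}/\ell$. Then*
$$\operatorname{rank}_{e^{-q}}[\Theta,K]\lesssim qL^{d-1}+r_*\qquad(1\le q\le\tau/4),\tag{4.3}$$
$$\Big|\operatorname{tr}(\Theta K)-\int_Q(1+\mathcal L\varphi)\Big|\lesssim\tau r_*.\tag{4.4}$$

*Proof.* Call an operator *thin* if it is within $\lesssim e^{-\tau/2}$ in norm of an operator of rank $\lesssim r_*$. Call $Y$ *tame* if it is the sum of a banded operator and an edge operator, and $[\Theta,Y]\chi$ is thin for each width $O(\eta)$ of $\chi$.

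Sums and products of tame operators are tame. For products, use the Leibniz rule and $Y\chi\doteq\chi'Y\chi$, where $\chi'$ is wider. Moreover,
$$[\Theta,Y]\text{ is thin if }Y\text{ is a tame edge operator.}\tag{4.5}$$
Indeed, $[\Theta,Y]\doteq[\Theta,Y]\chi+Y[\Theta,\chi]$, and we show next that $[\Theta,\chi]$ is thin.

*Step 1: the projectors are tame.* Each of $\chi$, $P\chi$ and $P_k\chi$ is a sum of boundedly many projectors onto boxes with two sides of length $O(\eta)$. By (4.2), their commutators with $\Theta$ have rank $\lesssim r_*$ up to negligible errors. The same holds for
$$[\Theta,P]\chi=[\Theta,P\chi]-P[\Theta,\chi],$$
for $[\Theta,P_k]\chi$, and for their adjoints.

Since $K=e^\varphi Pe^{-\varphi}K$ and $(1-K)e^\varphi P=0$, we have the exact identity
$$(1-K)\Theta K=(1-K)e^\varphi[\Theta,P]e^{-\varphi}K.$$
Multiply it by $\chi$ on either side. The functions $e^{\pm\varphi}$ have negligible Fourier tails beyond $\eta$, as in (3.3). Together with Proposition 3.4, this lets us insert a wider $\chi$ next to $[\Theta,P]$. The errors are amplified by at most $e^{2\|\varphi\|_\infty}\le e^{\tau/5}$, so both products are thin. Because
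$$[\Theta,K]=(1-K)\Theta K-K\Theta(1-K),$$
the projector $K$ is tame. The same proof applies to $K_k$, and hence $A$ is tame.

*Step 2: the rank bound.* By (4.5), $[\Theta,K-A]$ is thin. All factors in $A$ are banded, and the output of $A$ is negligible outside $[-1,2]^d$. We may therefore intersect each frequency projector in $A$ with $[-2,3]^d$. This expresses $A$, up to a negligible error, as a fixed polynomial in box projectors and unimodular multiplication operators. The latter commute with $\Theta$, so (4.2) gives (4.3).

*Step 3: differentiating the trace.* Replace the weight by $s\varphi$, where $0\le s\le1$. All preceding estimates hold uniformly in $s$. Differentiating the projector gives
$$\dot K=(1-K)\varphi K+K\varphi(1-K)=[K,[K,\varphi]].$$
Therefore
$$\frac d{ds}\operatorname{tr}(\Theta K)=\operatorname{tr}\big([\Theta,K][K,\varphi]\big).\tag{4.6}$$

Put $\tilde K_k=P_k+E_k$ and $Z_k=[\tilde K_k,\varphi]$. Then $Z_k/\tau$ is a $k$-face operator. Proposition 3.4 and the rules of Section 3.1 give
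$$\tau^{-1}[K,\varphi]\equiv\tau^{-1}\sum_kP_{\hat k}Z_k.$$

Every trace below contains a factor that is close in trace norm to rank $O(N)$, as in the proof of (3.5). Errors of norm $\lesssim e^{-\tau/2}$ can thus be discarded. A thin factor of norm $\lesssim1$, multiplied by a factor of norm $\lesssim\tau$, contributes $\lesssim\tau r_*$. Since $[\Theta,K]\chi$ is thin, (4.6) equals
$$\sum_k\operatorname{tr}\big([\Theta,K]P_{\hat k}Z_k\big)\tag{4.7}$$
up to an error of this size.

*Step 4: reduction to lines.* Fix $k$, choose $F=F_k$ with $Z_k/\tau\doteq FZ_kF/\tau$, and set $Y=K-\tilde K_kP_{\hat k}$. Then
$$[\Theta,K]=[\Theta,Y]+\tilde K_k[\Theta,P_{\hat k}]+[\Theta,\tilde K_k]P_{\hat k}.$$
We claim that the first two terms contribute $\lesssim\tau r_*$ to (4.7).

Since $Y\equiv\sum_{l\ne k}E_lP_{\hat l}$, both $YF$ and $FY$ are edge operators. For a sufficiently wide $\chi$ it follows that
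$$F[\Theta,Y]F\doteq F[\Theta,\chi Y\chi]F,$$
which is thin by (4.5).

For the second term, split $\Theta=\Theta_k\otimes\Theta_{\hat k}$. Then
$$[\Theta,P_{\hat k}]F=(\Theta_kF)\otimes[\Theta_{\hat k},P_{\hat k}].$$
By (4.1) and (4.2), this has rank $\lesssim(\eta L+\tau)\tau L^{d-2}\lesssim r_*$ up to a negligible error. The claim follows.

What remains is $\operatorname{tr}([\Theta,\tilde K_k]P_{\hat k}Z_k)$. The outer factors act line by line, and the transverse kernel of $P_{\hat k}$ has diagonal $1$. So this trace is the integral, over all lines in direction $k$, of the univariate trace of $[\Theta,\tilde K_k]Z_k$.

On each line we may replace $\tilde K_k$ by $K_k$. By the univariate form of (4.6), the trace becomes the $s$-derivative of $\operatorname{tr}(\Theta K_k)$ on that line. Integrating over $0\le s\le1$ and over the lines gives $\int_Q\mathcal L_k\varphi$ by Lemma 3.2, up to an error $\lesssim1$. Sum over $k$ and use $\operatorname{tr}(\Theta P)=|Q|$ to obtain (4.4). ∎

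### 4.3. Counting nodes

The next lemma is a form of Landau's argument in which the sampling constant enters only through its logarithm.

**Lemma 4.2.** *Suppose that $\|g\|_\infty\le e^p\max_j|g(X_j)|$ for all $g\in H$, where $p\ge C\log n$. Assume either that $\varphi=0$, or that $\varphi$ is admissible and $p\le\tau/20$. For any measurable $W$, the number of nodes within $Cp\log n$ of $W$ is at least*
$$\operatorname{tr}(1_WK)-\operatorname{rank}_{e^{-3p}}[1_W,K]-1.$$

*Proof.* With at most $\operatorname{rank}_{e^{-3p}}[1_W,K]$ exceptions, the eigenvalues of $K1_WK$ on $H$ are within $2e^{-6p}$ of $0$ or $1$. The eigenvectors with eigenvalues this close to $1$ span a space whose dimension is at least the displayed number.

A unit vector $g$ in this space has norm at most $2e^{-3p}$ outside $W$. By (3.4) and the decay of $\Psi$, we have $|g|\le Ce^{-3p}$ at distance more than $Cp\log n$ from $W$. When $\varphi=0$ we use the exact identity $g=\Psi*g$ here.

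If $g$ vanished at all the nearby nodes, we would get $N^{-1/2}\le\|g\|_\infty\le Ce^{-2p}$, which is impossible. So evaluation at those nodes is injective on the space. ∎

## 5. Proof of the condition number theorem

In Sections 5.1 and 5.2 we assume that $t\ge(C_2\Delta)^{C_2}$ for a large constant $C_2$, and derive a contradiction. Every hidden factor is then smaller than a small power of $t$. By (2.3), $t^{1/2}\le n$.

We use two smoothing operators. The Fejér operator $S_\ell$ has symbol $\prod_k(1-\ell|\xi_k|)_+$. Its kernel is a symmetric probability density with mass $O(\ell/r)$ beyond distance $r$ and first moment $O(\ell\log n)$.

The operator $e^{-s\mathcal L}$ is convolution with a product of Poisson kernels, so it is also an averaging operator. In the sup norm, $\nabla e^{-s\mathcal L}$ has norm $O(1/s)$, and norm $O(n^{-1}e^{-cs/n})$ for $s\ge n$. If $\psi$ has frequencies in $[-1,1]^d$, then
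$$\|\nabla\psi\|_\infty\le C\log n\,\|\mathcal L\psi\|_\infty.\tag{5.1}$$
To see this, write $\nabla\psi=\int_0^\infty\nabla e^{-s\mathcal L}\mathcal L\psi\,ds$ and use Bernstein's inequality for $s\le1$.

### 5.1. Short distances

So far we know nothing about the regularity of $u$. We obtain a first estimate by comparing $u$ with a weight whose density is high where $u$ lies above it and low where $u$ lies below it.

**Proposition 5.1.** *We have $\omega(t)\lesssim t^{4/5}$.*

*Proof.* Set
$$\ell=t^{1/5},\qquad r=t^{2/5},\qquad L=t^{6/5},\qquad\varphi=(1+L\mathcal L)^{-1}S_\ell u.$$
The resolvent is an average of the operators $e^{-s\mathcal L}$, so $0\le\varphi\le t$. Since $L\mathcal L\varphi=S_\ell u-\varphi$, (5.1) gives $\|\nabla\varphi\|_\infty\le C(\log n)/\ell$. Thus $\varphi$ is admissible with $\tau=C\Delta$ and $\eta\lesssim1/\ell$.

Let $b_j=\operatorname{tr}(1_{Q_j}K)$, so that $\sum_jb_j=N$. Recall that $v=u-\varphi$. From (3.5) and $\|S_\ell\varphi-\varphi\|_\infty\lesssim1$ we get
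$$b_j\ge\tfrac12,\qquad\Big|L(b_j-1)-\int_{Q_j}S_\ell v\Big|\lesssim t^{4/5}.\tag{5.2}$$

Let $W_s=\{j:v_j\ge s\}$ and $w(s)=|W_s|$. Let $W_s'$ be the set of indices within distance $r$ of $W_s$. Put $h=h(r+1)\lesssim t^{2/5}$.

The functions in $H$ that vanish at the nodes indexed by $W_{s-h}$ form a space of dimension $N-w(s-h)$. By Lemma 2.2 and (3.4), its unit vectors are at most $CN^{-3}$ in modulus on the cells indexed by $W_s'$. Summing over an orthonormal basis gives
$$N-w(s-h)\le\sum_{j\notin W_s'}b_j+N^{-3}.\tag{5.3}$$

We use (5.3) in two ways, for $|s|\le t$. The symbol $a$ stands for a sufficiently large quantity satisfying $a\lesssim t^{4/5}$.

First, if $j\notin W_s'$, then $S_\ell v\le s+1+Ct\ell/r$ on $Q_j$. By (5.2) and (5.3),
$$N-w(s-h)\le\Big(1+\frac{s+a}L\Big)(N-w(s))+N^{-3}.\tag{5.4}$$

Second, identify index sets with unions of cells. The function $S_\ell1_{W_s}$ takes values in $[0,1]$ and has total mass $w(s)$. Its mass outside $W_s'$ is at most $Cw(s)\ell/r$. By symmetry of $S_\ell$,
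$$\int_{W_s}S_\ell v\ge(s-Ct^{4/5})\,w(s)-3t\,|W_s'\setminus W_s|.$$
Each cell in $W_s'\setminus W_s$ has $b_j\ge1/2\ge3t/L$, which compensates for the last term. Using $\sum_jb_j=N$ in (5.3), we obtain
$$w(s-h)\ge\sum_{j\in W_s'}b_j-N^{-3}\ge\Big(1+\frac{s-a}L\Big)w(s)-N^{-3}.\tag{5.5}$$

Put $s_0=a+2t^{4/5}$ and $\gamma=t^{-2/5}\ge N^{-3}$. Since the counts are integers, (5.4) and (5.5) imply
$$w(s-h)\ge(1+\gamma)\,w(s)\quad(s\ge s_0),$$
$$N-w(s-h)\le(1-\gamma)(N-w(s))\quad(s\le-s_0).$$
A count between $1$ and $N$ can undergo only $O(\gamma^{-1}\log N)$ such steps. Hence
$$\|v\|_\infty\le s_0+1+Ch\gamma^{-1}\log N\lesssim t^{4/5}.$$
Finally, $\omega(t)\le2\|v\|_\infty+Ct\|\nabla\varphi\|_\infty\lesssim t^{4/5}$. ∎

### 5.2. Long distances

Put $p_0=t^{19/20}$. Proposition 5.1 and subadditivity give $\omega(t^{23/20})\lesssim p_0$.

**Proposition 5.2.** *Suppose that $t^{23/20}\le\ell\le n$ and $\omega(\ell)\lesssim p_0$. Then $\omega(L_1)\lesssim p_0$, where $L_1=n$ if $\ell\ge t^3$, and $L_1=\min(n,\ell^2t^{-21/20})$ otherwise.*

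*Proof.* Let $\varphi=S_\ell u$. Then $0\le\varphi\le t$ and
$$\|u-\varphi\|_\infty\le C\omega(\ell)\log n\lesssim p_0.$$
By Bernstein's inequality, $\varphi$ satisfies the hypotheses of Proposition 4.1 with $\tau=Ct$. By (2.2), Lemma 4.2 applies with some $p\lesssim p_0$.

Let $Q$ be a box with sides at most $L$, where $\ell\le L\le L_1$. Apply Lemma 4.2 to $Q$ and to its complement. Because $|X_j-j|\le R$, the number of nodes near either set exceeds its volume by $\lesssim p_0L^{d-1}$. The rank term is also $\lesssim p_0L^{d-1}$, by (4.3) and $t^2/\ell\le p_0$. Since $\operatorname{tr}K=N$, the two inequalities give
$$\big|\operatorname{tr}(1_QK)-|Q|\big|\lesssim p_0L^{d-1}.$$
Combining this with (3.5) and (4.4) yields
$$\Big|\int_Q\mathcal L\varphi\Big|\lesssim L^{d-1}\Big(p_0+\min\Big\{\frac{t^2L}{\ell^2},\frac{t^3}\ell\Big\}\Big)\lesssim p_0L^{d-1}.\tag{5.6}$$

We convert this into a pointwise bound. Let $\pi_L$ be the univariate Poisson kernel on $\mathbb R$ that occurs in $e^{-L\mathcal L}$. Then
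$$\pi_L=\int_0^\infty1_{[-a,a]}\,|\pi_L'(a)|\,da,\qquad\int_0^\infty\Big(1+\frac{2a}L\Big)|\pi_L'(a)|\,da\le\frac CL.$$
A box with half-sides $a_k$ splits into at most $\prod_k(1+2a_k/L)$ boxes with sides at most $L$. Thus (5.6) gives
$$\|e^{-L\mathcal L}\mathcal L\varphi\|_\infty\lesssim p_0/L,\qquad\ell\le L\le L_1.$$

On functions with frequencies in $[-1/\ell,1/\ell]^d$, the operator $\ell\mathcal L_k/2$ is the identity minus a univariate Fejér operator. Hence $e^{s\mathcal L}$ has sup norm at most $e^{4d}$ on these functions for $0\le s\le\ell$. It follows that $\|e^{-L\mathcal L}\mathcal L\varphi\|_\infty\lesssim p_0/\ell$ for $0\le L\le\ell$.

Set $\psi=e^{-L_1\mathcal L}\varphi$. Integrating over $0\le L\le L_1$ gives $\|\varphi-\psi\|_\infty\lesssim p_0$. By (5.1), $\|\nabla\psi\|_\infty\lesssim p_0/L_1$. Therefore $\omega(L_1)\lesssim p_0$. ∎

Starting from $\ell=t^{23/20}$, repeated use of Proposition 5.2 reaches the scales
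$$t^{25/20},\quad t^{29/20},\quad t^{37/20},\quad t^{53/20},\quad t^{85/20},\quad n,$$
unless it reaches $n$ sooner. There are at most six steps, so the accumulated loss is a fixed power of $\Delta$. We conclude that
$$t=\omega(n)\lesssim t^{19/20}.$$
This is a contradiction for large $C_2$. Hence $t\lesssim1$, and (2.3) proves the first inequality of Theorem 1.1.

### 5.3. The reverse inequality

We have $\sigma_{\min}(V)\ge\sqrt N/\kappa$. A complex displacement of the nodes by at most $\delta\le1/2$ changes $V$ by at most $CN\delta$ in norm. Therefore $\log(1/\rho)\le C\log(n\kappa)$.

To bound $R$, apply Lemma 4.2 with $\varphi=0$ and $p=C\log(n\kappa)$. Let $W$ be a union of cells with $\operatorname{per}(W)$ boundary faces. Write
$$[1_W,P]=\sum_kP_1\cdots P_{k-1}[1_W,P_k]P_{k+1}\cdots P_d.$$
In the $k$th term, split $W$ into maximal runs of cells in direction $k$. Runs that wrap around the torus contribute zero, and there are at most $\operatorname{per}(W)$ others.

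Each run gives a tensor product of one univariate commutator and $d-1$ restrictions to unit intervals. By (4.1), this product has rank at most $C(p\log n)^d$ up to an error $e^{-4p}$. So, with $\Lambda=C(p\log n)^d$, the number of nodes within $Cp\log n$ of $W$ is at least
$$|W|-\Lambda\operatorname{per}(W).\tag{5.7}$$
The term $-1$ from Lemma 4.2 has been absorbed, since (5.7) is trivial when the perimeter is zero.

Given a nonempty set $W_0$ of cells, let $W_s$ be its enlargement by $s$ layers of cells, and put $a_s=|W_s|-|W_0|$. Then $\operatorname{per}(W_s)\le2d(a_{s+1}-a_s)$. As long as $a_s<\Lambda\operatorname{per}(W_s)$, we have
$$a_{s+1}>\Big(1+\frac1{2d\Lambda}\Big)a_s.$$
The $a_s$ are integers bounded by $N$, so this must stop at some $s\le C\Lambda\log n$. Applying (5.7) to that $W_s$ shows that at least $|W_0|$ nodes lie within $C\Lambda\log n$ of $W_0$. Hall's marriage theorem gives $R\le C\Lambda\log n$. This completes the proof of Theorem 1.1. ∎

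*Proof of Corollary 1.2.* Every square row submatrix $V_J$ satisfies $\sigma_{\min}(V_J)\le\sigma_{\min}(V)$. If $J$ maximizes $|\det V_J|$, Cramer's rule shows that all entries of $VV_J^{-1}$ have modulus at most one. For this choice, $\sigma_{\min}(V)\le m\,\sigma_{\min}(V_J)$. The largest singular values of all these matrices lie in $[1,m]$. Now apply Theorem 1.1. ∎

## 6. Random nodes and direct inversion

### 6.1. The distance to singularity

**Lemma 6.1.** *Suppose the $dN$ coordinates of the nodes are independent, each uniform on an interval of length $\sigma\le n$. Then $\rho\ge c\sigma n^{-C}$ with probability at least $1-2n^{-3}$.*

*Proof.* The determinant is a nonzero polynomial $\Phi$ in the $D=dN$ variables $w=(e^{2\pi iX_{j,k}/n})$, of degree less than $n$ in each. For every $z\in\mathbb C$ and $s>0$, we have $\mathbb P(|w_l-z|\le s)\le ns/\sigma$. Hence
$$\mathbb E\log^+\frac r{|w_l-z|}\le\frac{nr}\sigma.$$

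Let $\mathcal M$ be the Mahler measure of $\zeta\mapsto\Phi(w+r\zeta)$. Apply Jensen's formula in one variable at a time. At each step the roots are independent of the corresponding $w_l$. Therefore $\log(\mathcal M/|\Phi(w)|)$ is nonnegative and has expectation at most $Dn^2r/\sigma$. Take $r=\sigma/(Dn^5)$. By Markov's inequality, $\mathcal M\le2|\Phi(w)|$ with probability at least $1-2n^{-3}$.

Mahler's inequality [14] bounds the coefficient of $\zeta^\nu$ by $\mathcal M\prod_l\binom n{\nu_l}$. On this event, for $\max_l|\zeta_l|\le1/(4Dn)$,
$$|\Phi(w+r\zeta)-\Phi(w)|\le\mathcal M(e^{1/4}-1)<|\Phi(w)|.$$
So $\Phi$ has no zero in the polydisc of radius $r/(4Dn)$ about $w$. Returning to the node coordinates proves the lemma. ∎

*Proof of Theorem 1.3.* In part 2 we have $R(X)\le R(X^0)+1$, so Lemma 6.1 and Theorem 1.1 apply directly.

For part 1 we use the minimax matching theorems of Leighton–Shor [11] and Shor–Yukich [17], in the form given in [6]. For $d\ge2$, with probability $1-O(N^{-2})$, the $\infty$-transportation distance between the uniform measure on the unit cube and the empirical measure of $N$ independent uniform points is at most $C(\log N)^{3/4}N^{-1/d}$. Composing with the transport to the grid and applying Birkhoff's theorem gives $R\le C(\log n)^{3/4}$. Now use Lemma 6.1 with $\sigma=n$. ∎

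The matching step accounts for the difference between dimensions. For $d=1$, the matching distance is typically of order $\sqrt n$.

**Remark 1.** The Lebesgue constant of interpolation is at most $\sqrt N\kappa$. Center the frequencies and rescale to the unit torus. By Theorem 1.3 and the Borel–Cantelli lemma, interpolation at $n^d$ uniform nodes almost surely converges uniformly for every function with Fourier coefficients $O(e^{-|k|^\theta})$ for some $\theta>0$.

### 6.2. A sparse direct solver

The solver in [8] applies a sparse matrix followed by an FFT. A bound for the square system gives a guarantee for solvers of this form with very little oversampling.

**Corollary 6.2.** *Suppose the square matrix $V$ has condition number at most $\bar\kappa$. Let $0<\delta,\epsilon<1$, and let $V'$ consist of the columns with $k\in\{0,\dots,n'-1\}^d$, where $n'\le(1-\delta)n$. Let $\mathcal F$ be the corresponding square matrix on an equispaced grid. There is a matrix $B$ with at most*
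$$s=C\big(R+\delta^{-1}\log(N\bar\kappa/\epsilon)\big)^d$$
*nonzero entries per row such that $\|\mathcal F^{-1}BV'-I\|\le\epsilon$. Given $\bar\kappa$, it can be computed in $O(Ns^3)$ exact operations, and $\mathcal F^{-1}B$ can be applied in $O(Ns+N\log N)$ operations.*

*Proof.* Put $M=\lceil\log(N^2\bar\kappa/\epsilon)\rceil$. In each variable, take the normalized Dirichlet kernel with $\lfloor\delta n/M\rfloor+1$ consecutive frequencies starting at zero, and raise it to the power $M$. The product $\psi$ of these functions satisfies $\psi(0)=1$ and $|\psi(x)|\le e^{-M}$ for $|x|\ge2M/\delta$.

If $f$ has degree less than $n'$ in each variable, then $f\,\psi(\cdot-z)\in\mathcal P$. Therefore
$$f(z)=\sum_jf_j(z)\,\psi(X_j-z)\,f(X_j).$$
We have $|f_j|\le\sqrt N\bar\kappa$. Discarding the nodes farther than $2M/\delta$ from $z$ thus causes an error of at most $\epsilon$ times the coefficient norm of $f$. At most $s$ nodes remain.

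For each grid point $z$, choose the row of $B$ by least squares on this sparsity pattern. The corresponding row of $BV'-\mathcal F$ then has norm at most $\epsilon$. Since $\|\mathcal F^{-1}\|=(n')^{-d/2}$, the error bound follows. The entries of the local normal equations are products of Dirichlet kernels, so each row costs $O(s^3)$ operations. ∎

For independent uniform nodes and $\delta\ge(\log n)^{-O(1)}$, the total cost is $N(\log(N/\epsilon))^{O(1)}$ with high probability. The resulting operator is an approximate left inverse. It solves consistent systems, but it need not minimize the residual for inconsistent data.

## 7. Extensions

Three questions remain open.

1. Is $\kappa$ polynomial in $n$ for $N$ independent uniform nodes when $d\ge2$? Each stage of our proof loses logarithmic factors in the exponent.
2. Can the cube of frequencies be replaced by a ball? The construction of the weights is insensitive to this change, but Section 3 relies on flat faces.
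3. Can square systems on random nodes be solved in nearly linear time? Theorem 1.3 shows that they lose only polylogarithmically many digits, but the localization in Corollary 6.2 needs spare bandwidth.
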